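# Identification and estimation of herd effects of vaccination in the test-negative design when contacts are unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

The test-negative design (TND) is used to measure the protection that a vaccine gives its recipient. Its justification under equi-confounding ignores transmission, although the target illness and the control illnesses both spread from person to person. We study the design in a large-population epidemic with an unknown contact kernel, allowing vaccination to depend arbitrarily on contacts and care seeking. In this setting the same test-negative table can come from a nearly perfect vaccine or from a very harmful one. We show that linking tests by patient resolves the ambiguity. If contact is reciprocal and some control episodes are recorded irrespective of care seeking, test-negative outbreaks identify the whole contact kernel up to scale, with no restriction on its rank. The linked records then identify the direct, indirect, total and overall effects of every vaccination program, under a condition that is necessary and sufficient: the proportion vaccinated among the cases a person meets must not be determined by that person's own vaccination status. No contact data, population denominators or randomization are used. For kernels of finite rank and Poisson episode counts, a closed-form estimator of the direct effect attains the minimax rate $n^{-1/4}$. Under a support condition, herd effects can be estimated at rate $n^{-1/4+\eta}$ for every $\eta>0$.

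## Introduction

A vaccination program lowers the risk of those who are vaccinated, and it lowers the exposure of everyone they meet [1, 2]. Decisions about coverage depend on both effects. The test-negative design (TND), a principal tool for evaluating vaccines after licensure [3], is regarded as measuring only the first. The second is usually estimated from cluster-randomized trials, or from transmission models whose contact matrix is supplied from outside.

Boyer, Li, Shi and Tchetgen Tchetgen [4] proved that the TND identifies the risk ratio among the vaccinated under *equi-confounding*. This condition says that hidden factors distort the comparison of vaccinated and unvaccinated people by the same amount for test-positive and test-negative illness. It is motivated by the shared route of exposure, but transmission along that route can itself break it. If vaccinated people tend to meet one another, they are less exposed to the target pathogen and no less exposed to the others. An effective vaccine then creates a confounder that acts on one illness only. Bias from such assortative mixing has been demonstrated by simulation [5], and depletion of susceptible people adds a further bias [6].

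Existing extensions do not cover this setting. Schnitzer [7] allows interference within known blocks, but requires measured covariates to control confounding. Li et al. [8] allow hidden confounding given a pair of negative controls, but exclude interference. Ashby et al. [9] handle depletion by imposing equi-confounding on hazards. Kundu et al. [10] list interference as an open problem for the design. Outside the TND, estimators of spillover effects under a latent kernel use an observed network [11].

In this article we show that a TND can identify herd effects under hidden confounding, with no information on who meets whom. Each test-negative outbreak passes over the same contacts as the target pathogen and is unaffected by the vaccine. Patients who appear in several outbreaks reveal which hidden groups each outbreak reached, and consecutive generations of an outbreak reveal how those groups mix. The test-positive cases then show how much infection vaccinated and unvaccinated people pass on. Theorem 1 gives the exact condition under which this identifies the outcome of every vaccination program. Theorems 2 and 3 give estimators and rates.

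The closest earlier idea is due to Farrington and colleagues [12, 13], who used the association between different infections in the same people to estimate heterogeneity in contact. Their models are fitted to serological surveys and combine observed age with a scalar frailty. Here the kernel is an unknown function of hidden types of any dimension, only tested people are sampled, and vaccination is confounded.

## Setup and observed data

Each member of a large population has a hidden type $U$, with law $P$ on a standard Borel space. The type determines the recorded covariates $X$, the vaccination status $V$, and the probability $\tau=\tau(U)\in(0,1]$ of seeking care when ill. We assume $0<\Pr[V=1]<1$. As in [4], vaccination takes place before the epidemic.

People of types $u$ and $u'$ meet at an unknown rate $k(u,u')$. Define the operator

$$Kf(u)=\int k(u,u')f(u')\,dP(u'),$$

and let $\mathcal E$ be the closure of its range in $L^2(P)$. If $f$ describes who is infectious, then $Kf$ describes who is exposed.

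Let $Y$ indicate medically attended illness with a positive test for the target pathogen. Test-negative illnesses belong to outbreaks $j=1,\dots,J$, where $J\le\infty$, distinguished for example by agent, lineage and date. Two consecutive generations of each outbreak are recorded, through two channels:

- The *reference* channel does not depend on care seeking. It could consist of severe episodes or of systematic swabs.
- The *routine* channel records an episode with probability proportional to $\tau$.

Write $N_j=(N_{j1},\dots,N_{j4})$ for a person's episode counts in outbreak $j$. The first two entries are the two generations in the reference channel, and the last two are the same generations in the routine channel. Let $|N|$ be the total count.

A person is sampled only if tested at least once, so $S=1(Y+|N|\ge1)$. The *linked* data are $n$ independent draws from the law of

$$(X,V,Y,N)\mid S=1 .$$

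The *unlinked* data are the usual TND table. They give the distribution, over tests, of the patient's covariates and vaccination status, the result and, for a negative result, the outbreak, generation and channel.

## Causal estimands under transmission

A *program* is a function $\pi(X,V)\in[0,1]$ giving the probability with which a person would be vaccinated. The program that took place is $\pi^*=V$. Others include no vaccination ($\pi=0$), uniform coverage, targeting by age, and a catch-up campaign among the unvaccinated.

Let $Y^{v,\pi}$ be a person's outcome when their own status is set to $v$ and the population follows $\pi$. Write $Y^v=Y^{v,\pi^*}$. The estimand of [4] is then the direct effect

$$\Psi=\frac{\Pr[Y^1=1\mid V=1]}{\Pr[Y^0=1\mid V=1]} .$$

Put $\mu_v(\pi)=\Pr[Y^{v,\pi}=1]$ and $\mu(\pi)=E[\pi Y^{1,\pi}+(1-\pi)Y^{0,\pi}]$. Following [1], the *indirect*, *total* and *overall* effects of $\pi$ are

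$$1-\frac{\mu_0(\pi)}{\mu(0)},\qquad 1-\frac{\mu_1(\pi)}{\mu(0)},\qquad 1-\frac{\mu(\pi)}{\mu(0)} .$$

We call these three the herd effects.

## Illustrative example

To keep the arithmetic linear, consider the early phase of an epidemic, with $\tau$ constant. Two hidden communities of equal size have coverage 80% and 20%. Contact within a community is five times as frequent as contact between them. The vaccine halves susceptibility and leaves infectiousness unchanged, so $\Psi=1/2$. We omit constant factors that cancel.

### Transmission breaks equi-confounding

Mean susceptibility is 0.6 in the first community and 0.9 in the second. The force of infection settles to the ratio $1:2$, because

$$\begin{pmatrix}5&1\\1&5\end{pmatrix}\begin{pmatrix}0.6\times1\\0.9\times2\end{pmatrix}=4.8\begin{pmatrix}1\\2\end{pmatrix}.$$

Vaccinated cases in the two communities are proportional to $(0.4,0.2)$, and unvaccinated cases to $(0.2,1.6)$. Test-negative illness reaches the communities equally, so half of the controls are vaccinated. The TND odds ratio is $0.6/1.8=1/3$. A vaccine with 50% effectiveness appears to have 67%.

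### Patients tested twice correct the estimate

Suppose one test-negative outbreak starts in each community. The first-generation rates of the two outbreaks are $Z=(5,1)^\top$ for a member of the first community and $Z=(1,5)^\top$ for a member of the second. Three tables are observable:

- unvaccinated patients with two negative episodes give $\Sigma=E[(1-V)ZZ^\top]$;
- unvaccinated patients with one positive and one negative episode give $a=E[(1-V)YZ]$;
- vaccinated controls give $q=E[VZ]$.

Here

$$\Sigma=\begin{pmatrix}5.8&5\\5&20.2\end{pmatrix},\qquad a=\begin{pmatrix}2.6\\8.2\end{pmatrix},\qquad q=\begin{pmatrix}4.2\\1.8\end{pmatrix}.$$

The vector $\Sigma^{-1}a=(1/8,3/8)^\top$ expresses unvaccinated risk as a combination of the two test-negative rates. Without their own protection, the vaccinated would have had $q^\top\Sigma^{-1}a=1.2$ cases. Hence $\Psi=0.6/1.2=1/2$.

### The same records give herd effects

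Second generations reveal the contact matrix, as we prove below. Applying it to the cases gives the exposure of each community to unvaccinated cases, $e_0=(2.6,8.2)$, and to vaccinated cases, $e_1=(2.2,1.4)$. The force of infection is $b_0e_0+b_1e_1$, where $b_v$ is the infectiousness of a case with status $v$. The equation $(1,2)=b_0e_0+b_1e_1$ has one solution, and it has $b_0=b_1$.

The records therefore show that vaccinated cases are as infectious as unvaccinated ones, and that the program multiplied the reproduction number by $4.8/6=0.8$. The solution is unique because $e_0$ and $e_1$ are not proportional. The assortative mixing that biased the odds ratio is what identifies infectiousness.

## Identification

We now allow an arbitrary kernel, hidden care seeking and any attack rate.

### Identifiability conditions

**(A1)** *Reciprocal contact.* The kernel is symmetric, and $0<k_-\le k\le k_+<\infty$ for some unknown constants. Neither $k$ nor $\tau$ changes with the program.

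**(A2)** *Final size of the target epidemic.* There are unknown constants $b_0,b_1>0$ and unknown functions $G_v(s)=\int(1-e^{-ws})\,\nu_v(dw)$, where $\nu_v$ is a nonzero measure of mass at most one on a bounded interval $(0,\bar w]$. The cumulative force of infection $F^\pi$ is the largest solution of

$$f=K\big[\pi\, b_1G_1(f)+(1-\pi)\,b_0G_0(f)\big], \tag{1}$$

and $\Pr[Y^{v,\pi}=1\mid U]=\tau\,G_v(F^\pi)$. We observe $Y=Y^V$, and an epidemic occurred, so $F:=F^{\pi^*}\ne0$.

**(A3)** *Test-negative outbreaks use the same contacts.* Given $U$, the variables $Y,N_1,N_2,\dots$ are independent. There are profiles $x_j\in\mathcal E$ with $k_-\le x_j\le k_+$, and unknown constants $\kappa_{ji}>0$, such that

$$\Lambda_j:=E[N_j\mid U]=\big(\kappa_{j1}x_j,\ \kappa_{j2}Kx_j,\ \kappa_{j3}\tau x_j,\ \kappa_{j4}\tau Kx_j\big). \tag{2}$$

The sum of all these rates is at most some $L<\infty$. We write $\Lambda=(\Lambda_j)_j$.

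**(A4)** *Variety of outbreaks.* The span of the $x_j$ is dense in $\mathcal E$, and one of the following holds.

- **(A4a)** $J=\infty$, and each $x_j$ is the $L^2$ limit of a subsequence of $x_1,x_2,\dots$.
- **(A4b)** Given $U$, the counts $N_{ji}$ are independent Poisson variables.

**(A5)** *Continuous activity.* Call $A=K1(U)$ a person's activity and $C=k(U,\cdot)/A$ their contact pattern. The law of $A$ given $(C,V)$ has no atoms.

Equation (1) is the standard final-size equation for an epidemic with heterogeneous mixing [14]. The measure $\nu_v$ is the distribution of susceptibility among people with status $v$, multiplied by the probability that an infection causes symptoms. Leaky vaccines, all-or-nothing vaccines and their mixtures are all included. The constant $b_v$ is the infectious output per symptomatic case, counting that of asymptomatic infections. Most infections may go undetected.

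Condition (A3) says that the vaccine does not act on control agents, and that their depletion over two generations is negligible. Transmissibility and ascertainment may differ between outbreaks and generations, since both are absorbed in $\kappa_{ji}$.

Condition (A4) places no restriction on the kernel. An outbreak started by a person of type $\zeta_j$ has profile $x_j=k(\cdot,\zeta_j)$. If $\zeta_1,\zeta_2,\dots$ are drawn independently from a law with the same null sets as $P$, then (A4) holds in version (A4a) almost surely (Lemma 2). This version makes no distributional assumption on the counts, and nobody need appear twice in the same outbreak. Version (A4b) permits finitely many outbreaks when $K$ has finite rank.

We call a quantity *identified* if it takes the same value in any two populations that satisfy these conditions, with the same version of (A4), and generate the same law for the data.

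### Unlinked records

**Proposition 1.** *For every $\eta>0$ there are two populations satisfying (A1)–(A5) with the same unlinked data and a pooled odds ratio of one, such that $\Psi<\eta$ in the first and $\Psi>1/\eta$ in the second.*

*Proof.* See eAppendix 2. ∎

Thus a control illness can share every contact and all care seeking with the target illness and still violate equi-confounding by an arbitrary factor. No reanalysis of the table removes the problem.

### Linked records

Let $h=G_V(F)$ be a person's probability of symptomatic illness. Define

$$e_v=K[1(V=v)\,h],\qquad \sigma=\frac{e_1}{e_0+e_1}. \tag{3}$$

Then $\sigma(U)$ is the proportion vaccinated among the symptomatic cases that a person meets.

**Theorem 1.** *Assume (A1)–(A5).*

*(i) The linked data identify $\Pr[S=1]$ and the population law of $(X,V,Y,\Lambda)$. The care-seeking probability $\tau$ and the kernel $k$ are functions of the rates of the people concerned, and each is identified up to a constant factor.*

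*(ii) Suppose $\sigma$ is not almost surely a function of $V$. Then $\Psi$ is identified, and so are $\mu_0(\pi)$, $\mu_1(\pi)$ and $\mu(\pi)$ for every program $\pi$. So is the reproduction number $R(\pi)$, the spectral radius of*

$$f\mapsto K\big[\{\pi b_1G_1'(0)+(1-\pi)b_0G_0'(0)\}f\big].$$

*(iii) Suppose $\sigma$ is a function of $V$. Then $\mu(0)$ is not identified. The same law of the linked data arises from a population with $\mu(0)=0$ and from one with $\mu(0)>0$.*

*Proof.* See eAppendix 3. ∎

**Remark.** By part (i), $\sigma$ is itself identified, so the law of the data determines which case applies. Part (ii) requires only that some people with the same vaccination status meet vaccinated cases in different proportions. Both populations in Proposition 1 satisfy this condition, so linkage distinguishes them.

**Remark.** Absolute risks are identified although untested people are never seen. As in capture–recapture, repeat appearances reveal how many people are missing.

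## Estimation

In this section $J$ is finite and (A4b) holds. Let $Z=(\Lambda_{j1})_j$ and $Z^\tau=(\Lambda_{j3})_j$ be the first-generation rates in the two channels, and put $\lambda=(Z,Z^\tau)\in\mathbb R^{2J}$.

For $m\ge1$, let $N^{(m)}$ be the tensor that counts a patient's ordered $m$-tuples of distinct first-generation episodes, classified by outbreak and channel. It vanishes for untested people, and $E[N^{(m)}\mid U]=\lambda^{\otimes m}$. In the Hilbert space $\bigoplus_{m\ge1}(\mathbb R^{2J})^{\otimes m}$ define

$$\phi(\lambda)=\big((m!)^{-3/4}\lambda^{\otimes m}\big)_{m\ge1},\qquad \Phi=\big((m!)^{-3/4}N^{(m)}\big)_{m\ge1}.$$

We show in eAppendix 4 that the model implies

$$\tau G_v(F)=\langle\beta_v,\phi(\lambda)\rangle \tag{4}$$

for some $\beta_v$ of finite norm.

Let $\mathbb P_n$ denote the sample average. Put $\hat a_v=\mathbb P_n[1(V=v)Y\Phi]$ and $\hat q=\mathbb P_n[V\Phi]$. Let $\hat\Sigma_v$ be the symmetric operator whose $(l,m)$ block is $(l!\,m!)^{-3/4}\,\mathbb P_n[1(V=v)N^{(l+m)}]$. It has finitely many nonzero entries. Let $\hat\Sigma_v^+$ be its positive part, and set

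$$\hat\beta_v=(\hat\Sigma_v^++n^{-1/2}I)^{-1}\hat a_v,\qquad \hat\Psi=\frac{\mathbb P_n[VY]}{\langle\hat q,\hat\beta_0\rangle}. \tag{5}$$

This is the formula of the illustrative example, with higher-order terms added to account for depletion. Correcting the moments and then taking a positive part are familiar steps in regression with measurement error [15, 16].

Let $o(\Lambda)$ be the odds of vaccination given $\Lambda$. Let $\mathcal P_B$ consist of the populations satisfying (A1)–(A5), with (A4b) and any finite $J$, for which

$$L\le B,\qquad \|\beta_0\|\le B,\qquad E[V\,o(\Lambda)]\le B\Pr[S=1],\qquad E[VY^0]\ge\Pr[S=1]/B .$$

**Theorem 2.** *For each $B$, the sequence $n^{1/4}(\hat\Psi-\Psi)$ is asymptotically bounded in probability, uniformly over $\mathcal P_B$. Conversely, for all sufficiently large $B$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup_{\mathcal P_B}\ \Pr\big[|\tilde\Psi-\Psi|\ge cn^{-1/4}\big]\ge\tfrac14,$$

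*where the infimum is over all estimators.*

*Proof.* See eAppendix 4. ∎

The upper bound does not depend on the number of outbreaks or on the smallest eigenvalue of any matrix. The lower bound comes from communities that are too similar to distinguish but different enough to confound.

To estimate herd effects, we recover $K$ from pair counts, $G_v$ from $\hat\beta_v$, and $b_v$ by least squares. We then iterate the estimated equation (1). The steps are given in eAppendix 5.

**Theorem 3.** *Assume (A1)–(A4), with (A4b) and with $x_1,\dots,x_J$ a basis of $\mathcal E$. Suppose that $\sigma$ is not a function of $V$. Suppose also that in each vaccination group the law of $(\tau,Z)$ dominates a positive multiple of Lebesgue measure on some box. If $F^0\ne0$ and $F^\pi\ne0$, the estimated indirect, total and overall effects of $\pi$ have error $O_p(n^{-1/4+\eta})$ for every $\eta>0$.*

*Proof.* See eAppendix 5. ∎

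## Sensitivity analysis

The condition in Theorem 1(ii) fails under proportionate mixing, where $K$ has rank one and $\sigma$ is constant. When the condition fails, exactly one number is missing.

**Corollary 1.** *Assume (A1)–(A5). If the relative infectiousness $b_1/b_0$ is specified, every quantity in Theorem 1(ii) is identified. If $\sigma$ is a function of $V$, every positive value of $b_1/b_0$ is compatible with the linked data.*

*Proof.* See Steps 3 and 4 of eAppendix 3. ∎

In that case, varying $b_1/b_0$ traces out the exact identified set. A household study could supply a plausible range.

## Discussion

The usual TND analysis uses test-negative illness to estimate vaccine coverage among people who seek care. With tests linked by patient, the same illnesses also determine the contact structure. This yields the direct effect without equi-confounding, and it yields the effects of programs that were never carried out.

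The results rest on a transmission model. Reciprocity lets us infer whom a person infects from who infects them, and it would fail if hidden traits changed infectiousness out of proportion to exposure. The reference channel separates frequent contact from frequent care seeking, which is a strong requirement when hidden frailty affects severity. The functions $G_v$ and constants $b_v$ depend on vaccination status alone. Equation (1) describes mixing in large groups and does not capture households. Finally, outbreaks must be resolved into generations.

The data requirements are substantial, since the information comes from patients tested more than once. The constants in our bounds are large, and we have not studied finite-sample performance. We do not claim that the rate in Theorem 3 is optimal, and for kernels of infinite rank we prove identification only. Large health systems with multiplex testing are the most plausible setting for an application.

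# eAppendix

Throughout, $Q$ is the population law of all variables divided by $\Pr[S=1]$. If a variable vanishes when $S=0$, its $Q$-integral is its mean in the linked data.

## eAppendix 1. Preliminary lemmas

Write $\mathcal T_\pi f$ for the right side of (1), for bounded $f\ge0$. Let $\mathrm d(f,f')=\|\log(f/f')\|_\infty$ be Thompson's metric [17].

**Lemma 1.**

*(a) $\mathcal T_\pi$ has a largest fixed point, which dominates every $f$ with $f\le\mathcal T_\pi f$.*

*(b) For each compact interval $I\subset(0,\infty)$ there is $\varrho<1$ such that $\mathrm d(\mathcal T_\pi f,\mathcal T_\pi f')\le\varrho\,\mathrm d(f,f')$ whenever $f$ and $f'$ take values in $I$.*

*(c) A nonzero fixed point is bounded away from zero and equals the largest one.*

*Proof.* (a) The map is monotone and bounded by the constant $k_+\max(b_0,b_1)$. Its iterates from that constant decrease, and their limit is a fixed point by dominated convergence. Any $f\le\mathcal T_\pi f$ lies below every iterate.

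(b) Since $te^{-t}<1-e^{-t}$ for $t>0$, we have $sG_v'(s)/G_v(s)<1$. Let $\varrho$ be the maximum of this ratio over $s\in I$ and $v$. Then $|\log G_v(f)-\log G_v(f')|\le\varrho\,\mathrm d(f,f')$. Positive linear operations preserve this bound on ratios.

(c) A nonzero fixed point is bounded below because $k\ge k_-$. Two such fixed points coincide by (b). ∎

**Lemma 2.** *Let $\zeta_1,\zeta_2,\dots$ be independent draws from a law equivalent to $P$. Almost surely, the profiles $x_j=k(\cdot,\zeta_j)$ lie in $\mathcal E$ and satisfy (A4) in version (A4a).*

*Proof.* By symmetry, $\langle k(\cdot,\zeta),f\rangle=Kf(\zeta)$ and $\mathcal E=(\ker K)^\perp$. Applying the identity to a countable dense subset of $\ker K$ gives $k(\cdot,\zeta)\in\mathcal E$ for almost every $\zeta$.

The $x_j$ are independent and identically distributed in a separable Hilbert space. Almost surely they all lie in the support of their law, and they visit each open set meeting that support infinitely often. This gives (A4a). If $f\in\mathcal E$ is orthogonal to all the $x_j$, it is orthogonal to the support. Then $Kf=0$ almost everywhere, so $f=0$. ∎

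## eAppendix 2. Proof of Proposition 1

Take no covariates and $\tau=1$. Let the community $D=\pm1$ be uniform. Let coverage be $1-\varepsilon$ when $D=1$ and $\varepsilon$ when $D=-1$. Let $A$ be uniform on $[1,2]$ and independent of $(D,V)$.

Put $k=AA'$ within communities and $k=\varepsilon AA'$ between them. Activity is then a constant multiple of $A$, so (A5) holds. Start one outbreak in each community from a person with $A=1$, use Poisson counts, and set every $\kappa_{ji}=1$. The two profiles span $\mathcal E$, which has basis $A1(D=1)$, $A1(D=-1)$.

Fix $t\in(0,1)$. In the first population let $F=A$ on $\{D=1\}$ and $F=tA$ on $\{D=-1\}$. In the second, exchange the two values. In each put

$$G_v(s)=\theta_v(1-e^{-s}),\qquad \theta_v=\frac{1-e^{-t}}{E[1-e^{-F}\mid V=v]}\le1,$$

and define $e_v$ by (3). As $\varepsilon\to0$, $e_1$ tends to a positive multiple of $A1(D=1)$, and $e_0$ tends to a positive multiple of $A1(D=-1)$. For small $\varepsilon$ there are therefore $b_0,b_1>0$ with $F=b_0e_0+b_1e_1$. This is equation (1) for $\pi^*$, and Lemma 1(c) gives (A2). Moreover $\sigma$ differs between the communities, so it is not a function of $V$.

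Both populations have $\Pr[Y=1,V=v]=(1-e^{-t})/2$ for $v=0,1$, and they have the same law of $(V,N)$. Their unlinked data therefore agree. By symmetry the pooled odds ratio is one.

Finally, $\Psi=\theta_1/\theta_0$. As $\varepsilon\to0$, this tends to $E[1-e^{-tA}]/E[1-e^{-A}]$ in the first population and to the reciprocal in the second. Choose $t$ small and then $\varepsilon$ small. ∎

## eAppendix 3. Proof of Theorem 1 and Corollary 1

Consider two populations with the same law for the linked data, and mark the second with tildes.

**Step 1: the law of the hidden rates.** Let $W\ge0$ be a bounded function of $(X,V,Y)$, and let $p$ be a monomial of positive degree in the coordinates of $\Lambda$. We claim that

$$\int Wp(\Lambda)\,dQ=\int Wp(\tilde\Lambda)\,d\tilde Q. \tag{6}$$

Under (A4b), replace each power of $\Lambda_{ji}$ by the corresponding falling factorial of $N_{ji}$. The result has conditional mean $p(\Lambda)$ and vanishes when $S=0$, which proves (6). This is the classical identifiability of Poisson mixtures [18].

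Under (A4a), conditional independence gives (6) in the same way when all factors of $p$ come from different outbreaks. We must remove this restriction. The numbers $\int\Lambda_{ji}\,dQ$ agree in the two populations, so we may work with $f_{ji}=\Lambda_{ji}/\int\Lambda_{ji}\,dQ$. By (2), these functions are uniformly bounded in each population.

Fix $j$ and $i$. In the first population choose $j_m\to\infty$ with $x_{j_m}\to x_j$. Then $f_{j_mi}\to f_{ji}$ in $L^2(Q)$. For $l\ne j$ and large $m$, the case of (6) already proved gives

$$\int\tilde f_{j_mi}\tilde f_{li}\,d\tilde Q=\int f_{j_mi}f_{li}\,dQ\ \longrightarrow\ \int f_{ji}f_{li}\,dQ=\int\tilde f_{ji}\tilde f_{li}\,d\tilde Q .$$

By (A4a) for the second population, $\tilde f_{ji}$ lies in the closed span of $\{\tilde f_{li}:l\ne j\}$. The bounded sequence $\tilde f_{j_mi}$ lies there too. Hence $\tilde f_{j_mi}\to\tilde f_{ji}$ weakly in $L^2(\tilde Q)$.

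Now induct on the degree of $p$ minus the number of outbreaks it involves. If this excess is positive, write $p=f_{ji}p'$, where $p'$ also involves outbreak $j$. For large $m$ the monomial $f_{j_mi}p'$ has smaller excess, so it satisfies (6). Since $Wp'$ is bounded, we may pass to the limit in both populations. This proves (6).

Polynomials are dense in the continuous functions on the compact product space $[0,L]^{4J}$. So (6) determines the image under $\Lambda$ of the finite measure $W\Lambda_{11}\,dQ$. Dividing by $\Lambda_{11}>0$ and varying $W$ determines the image of $Q$ under $(X,V,Y,\Lambda)$. Its total mass is $1/\Pr[S=1]$, and normalizing gives the population law.

**Step 2: care seeking and the kernel.** By Step 1, the space $H$ of square-integrable functions of $(X,V,\Lambda)$ is common to both populations. By (A4), $\mathcal E$ is the closed span of the coordinates $\Lambda_{j1}$. It is therefore the same subspace of $H$ in both.

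The operator $K$ maps into $\mathcal E$ and vanishes on its orthogonal complement. By (2), $K\Lambda_{j1}=\alpha_j\Lambda_{j2}$ for some $\alpha_j>0$. Symmetry of $K$ gives

$$\frac{\alpha_j}{\alpha_1}=\frac{E[\Lambda_{j1}\Lambda_{12}]}{E[\Lambda_{j2}\Lambda_{11}]}. \tag{7}$$

The right side is identified. Thus, with $c=\tilde\alpha_1/\alpha_1$, we have $\tilde K=cK$ on every $\Lambda_{j1}$, and hence on $H$.

The spectral expansion of the Hilbert–Schmidt kernel $k$ involves only eigenfunctions in $\mathcal E$. So $k$ is a function of the two people's rates, and $\tilde k=ck$. Also $\tau$ is proportional to $\Lambda_{13}/\Lambda_{11}$, so $\tilde\tau=\tau/\gamma$ for some $\gamma>0$. This proves (i).

**Step 3: susceptibility and infectiousness.** Since $F\in\mathcal E$, we have $E[Y\mid X,V,\Lambda]=\tau h$. Hence $\tilde h=\gamma h$ and $\tilde e_v=c\gamma e_v$. Write $e=(e_0,e_1)$, $b=(b_0,b_1)$ and $b'=c\gamma\tilde b$. Equation (1) for $\pi^*$ reads $F=b\cdot e$ and $\tilde F=b'\cdot e$. Therefore

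$$\tilde G_V(b'\cdot e)=\gamma\,G_V(b\cdot e)\quad\text{almost surely}.$$

We evaluate this identity in the first population. There $e=A\bar e$, where $\bar e_v=\langle C,1(V=v)h\rangle>0$ depends only on the pattern $C$. By (A5), for almost every $(C,V)$ the identity

$$\tilde G_V(s\,b'\cdot\bar e)=\gamma\,G_V(s\,b\cdot\bar e) \tag{8}$$

holds for uncountably many $s$. Both sides are entire in $s$, so it holds for all $s$. Differentiating at zero gives

$$\{\tilde G_v'(0)\,b'-\gamma G_v'(0)\,b\}\cdot e=0\quad\text{almost surely on }\{V=v\}.$$

If $\sigma$ is not a function of $V$, then $e_0$ and $e_1$ are linearly independent on $\{V=v\}$ for at least one $v$. Both derivatives are positive, so $b'=\rho b$ for some $\rho>0$. The same relation holds directly, whatever $\sigma$ is, if the two populations have the same ratio $b_1/b_0$.

In either case (8) gives $\tilde G_v(\rho s)=\gamma G_v(s)$ for both $v$. Since $c\gamma\tilde b_v=\rho b_v$, it follows that

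$$\tilde{\mathcal T}_\pi(\rho f)=\rho\,\mathcal T_\pi f$$

for every program and every bounded nonnegative $f\in H$. All fixed points lie in $\mathcal E\subset H$. Hence $\tilde F^\pi=\rho F^\pi$, and

$$\tilde\tau\,\tilde G_v(\tilde F^\pi)=\tau\,G_v(F^\pi).$$

Taking expectations with weights $1$, $\pi$, $1-\pi$ and $V$ identifies $\mu_v(\pi)$, $\mu(\pi)$ and $\Psi$.

Finally, $\tilde b_v\tilde G_v'(0)\tilde K=b_vG_v'(0)K$ on $H$. The operators defining $R(\pi)$ have range in $H$ and agree there, so their spectral radii agree. This proves (ii) and the first statement of Corollary 1.

**Step 4: necessity.** Suppose $\sigma$ is a function of $V$. Choose any $\tilde b_0,\tilde b_1>0$ and put $\tilde F=\tilde b\cdot e$. The ratio $\tilde F/F$ is a function of $\sigma$, so it equals $\rho_V$ for two positive constants $\rho_0,\rho_1$. Set $\tilde G_v(s)=G_v(s/\rho_v)$, and leave $P$, $k$, $\tau$ and the outbreaks unchanged.

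Then $\tilde G_V(\tilde F)=h$, so $\tilde F$ solves (1) for $\pi^*$. By Lemma 1(c) it is the largest solution. The new population satisfies (A1)–(A5) and has the same linked data. This proves the second statement of Corollary 1.

Take $\tilde b_1=1$ and let $\tilde b_0\to0$. Then $\rho_0$ has a positive limit, so eventually $k_+\tilde b_0\tilde G_0'(0)<1$. Since $\tilde G_0(s)\le\tilde G_0'(0)s$, the only solution of (1) for $\pi=0$ is zero. Thus $\tilde\mu(0)=0$.

Take instead $\tilde b_0=1$ and let $\tilde b_1\to0$. Then

$$\tilde{\mathcal T}_0\tilde F-\tilde F=K[V\tilde G_0(\tilde F)]-\tilde b_1e_1 .$$

The first term stays bounded away from zero, and the second tends to zero uniformly. Eventually Lemma 1(a) gives $\tilde F^0\ge\tilde F>0$, so $\tilde\mu(0)>0$. This proves (iii). ∎

## eAppendix 4. Proof of Theorem 2

**The representation (4).** By (A4) there are vectors $\xi,\xi'$ with $F=\xi^\top Z$ and $\tau F=\xi'^\top Z^\tau$. Write $G_v(s)=\sum_{m\ge1}\gamma_ms^m$, where $|\gamma_m|\le\bar w^m/m!$. Then

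$$\tau G_v(F)=\sum_{m\ge1}\gamma_m(\xi'^\top Z^\tau)(\xi^\top Z)^{m-1}.$$

This has the form (4), with $\|\beta_v\|^2\le\sum_m(m!)^{-1/2}\bar w^{2m}\|\xi'\|^2\|\xi\|^{2m-2}<\infty$.

**Moment bounds.** Let $T$ be a person's number of first-generation episodes. Given $U$, it is Poisson with some mean $\ell\le L$. The entries of $N^{(m)}$ sum to the falling factorial $(T)_m$, so $\|N^{(m)}\|\le(T)_m$. Also

$$E[(T)_m^2\mid U]=m!\sum_{i=0}^m\binom mi\frac{\ell^{m+i}}{i!}\le m!\,(2\ell)^me^{\ell},\qquad \Pr[S=1\mid U]\ge1-e^{-\ell}\ge\ell e^{-L}.$$

Hence, for a constant $c_L$ depending only on $L$,

$$E\big[\|N^{(m)}\|^2\mid S=1\big]\le m!\,c_L^m\qquad(m\ge1). \tag{9}$$

The statistics $\hat\Sigma_v$, $\hat a_v$ and $\hat q$ are unbiased for

$$\Sigma_v=\int1(V=v)\,\phi\otimes\phi\,dQ,\qquad a_v=\Sigma_v\beta_v,\qquad q=\int V\phi\,dQ .$$

Put $\epsilon=n^{-1/2}$. Let $\epsilon\Delta$ be the largest of the three estimation errors, using the Hilbert–Schmidt norm for $\Sigma_v$. By (9) and the inequality $(l+m)!\le2^{l+m}\,l!\,m!$,

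$$nE\|\hat\Sigma_v-\Sigma_v\|^2\le\sum_{l,m\ge1}(l!\,m!)^{-1/2}(2c_L)^{l+m}<\infty .$$

The corresponding quantities for $\hat a_v$ and $\hat q$ are at most $\sum_m(m!)^{-1/2}c_L^m$. Thus $E\Delta^2$ is bounded in terms of $L$ alone. Taking the positive part is the metric projection onto the cone of positive operators, which contains $\Sigma_v$. So $\|\hat\Sigma_v^+-\Sigma_v\|\le\epsilon\Delta$ as well.

**Upper bound.** The error $\chi=\hat\beta_v-\beta_v$ satisfies

$$(\hat\Sigma_v^++\epsilon I)\chi=(\hat a_v-a_v)-(\hat\Sigma_v^+-\Sigma_v)\beta_v-\epsilon\beta_v .$$

The right side has norm at most $\epsilon(1+\Delta)(1+\|\beta_v\|)$. Moreover $\langle\chi,\Sigma_v\chi\rangle\le\langle\chi,(\hat\Sigma_v^++\epsilon I)\chi\rangle+\epsilon\Delta\|\chi\|^2$. Therefore

$$\|\chi\|\le(1+\Delta)(1+\|\beta_v\|),\qquad \int1(V=v)\langle\chi,\phi\rangle^2dQ\le\epsilon(1+\Delta)^3(1+\|\beta_v\|)^2. \tag{10}$$

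Take $v=0$. By the Cauchy–Schwarz inequality and the identity $\int(1-V)o^2\,dQ=\int Vo\,dQ$,

$$|\langle q,\chi\rangle|=\Big|\int(1-V)\,o\,\langle\chi,\phi\rangle\,dQ\Big|\le B^{1/2}\epsilon^{1/2}(1+\Delta)^{3/2}(1+B).$$

In addition, $|\langle\hat q-q,\hat\beta_0\rangle|\le\epsilon\Delta(B+\|\chi\|)$. The denominator of (5) thus estimates $\langle q,\beta_0\rangle=\int VY^0dQ\ge1/B$ with error $O_p(n^{-1/4})$, uniformly over $\mathcal P_B$. The numerator estimates $\int VY\,dQ\le1$ with error $O_p(n^{-1/2})$. The upper bound follows.

**Lower bound.** We use Le Cam's two-point method [19]. Let $D=\pm1$ be uniform and $\Pr[V=1\mid D]=(2+D)/4$, so that $\bar D_v:=E[D\mid V=v]=v-\tfrac12$. Let $A$ be uniform on $[1,2]$ and independent of $(D,V)$. For small $\delta>0$ take $\tau=1$, all $\kappa_{ji}=1$, and

$$k=AA'(1+\delta DD'),\qquad x_1=A(1+\delta D),\qquad x_2=A(1-\delta D).$$

For $\omega\in\{0,\tfrac14\}$ define

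$$F=A(1+\omega\delta D),\qquad G_v(s)=1-\exp\{-s/(1+\omega\delta\bar D_v)\}.$$

Then $e_v$ is a positive multiple of $A(1+t_v\delta D)$, where

$$t_v=\frac{E[AD\,1(V=v)h]}{E[A\,1(V=v)h]}\longrightarrow\bar D_v\qquad(\delta\to0).$$

For small $\delta$ we have $t_0<\omega<t_1$, so $F=b\cdot e$ for some positive $b$. By Lemma 1(c), both choices of $\omega$ satisfy (A2), and the other conditions hold by construction. Here $\xi=\xi'=\tfrac12(1+\omega,1-\omega)$, $\bar w\le2$ and $o\le3$. The rates are bounded, and the risks are bounded below. Both populations therefore lie in $\mathcal P_B$ for a $B$ that does not depend on $\delta$.

When $\omega=0$ we have $\Psi=1$. When $\omega=\tfrac14$, the difference $G_0(F)-G_1(F)$ is at least a constant multiple of $\delta$, so $\Psi\le1-c_1\delta$ for some $c_1>0$.

The law of $(V,A,D,N)$ does not depend on $\omega$, and uniformly

$$h=1-e^{-A}+\omega\delta Ae^{-A}(D-\bar D_V)+O(\delta^2).$$

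Changing the sign of $D$ multiplies each Poisson mean by $1+O(\delta)$. The log likelihood ratio for $D$ based on $N$ is therefore $O\{\delta(1+|N|)\}$. The logistic function is Lipschitz, so $E[D\mid V,A,N]-\bar D_V$ has the same order.

It follows that $\Pr[Y=1\mid V,A,N]$ differs between the populations by $O\{\delta^2(1+|N|)\}$. When $\omega=0$ this probability is bounded away from zero and one. The Kullback–Leibler divergence between the laws of $(V,A,N,Y)$ is thus $O(\delta^4)$. By the chain rule, conditioning on $S=1$ increases it by at most the bounded factor $1/\Pr[S=1]$. Discarding $A$ does not increase it.

Take $\delta$ to be a small constant multiple of $n^{-1/4}$. Pinsker's inequality then bounds the total variation distance between the two $n$-sample laws by $1/2$. Any estimator errs by at least $c_1\delta/2$ with probability at least $1/4$ in one of the two populations. ∎

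## eAppendix 5. Estimation of herd effects and proof of Theorem 3

We use a standard interpolation inequality for entire functions, and include its proof.

**Lemma 3.** *Let $\mathcal D$ be a box in $\mathbb R^p$, and write $\|f\|_t$ for the supremum of $|f|$ on the complex polydisc of radius $t$. For every $t>0$ and $\eta\in(0,1)$ there are $t'$ and $c$ such that each entire $f$ satisfies*

$$\|f\|_t\le c\,\max(1,\|f\|_{t'})^{\eta}\,\|f\|_{L^2(\mathcal D)}^{1-\eta}.$$

*Proof.* Enlarge $t$ so that the polydisc contains $\mathcal D$. Take $t'\ge2t$. We may assume $f\ne0$ and, by scaling, $\|f\|_{t'}\le1$. By Cauchy's estimate on complex lines, the Taylor polynomial $p_m$ of degree $m$ satisfies $\|f-p_m\|_t\le(t/t')^m$.

Expanding $p_m$ in the Legendre polynomials of $\mathcal D$ gives $\|p_m\|_t\le c_2^{m+1}\|p_m\|_{L^2(\mathcal D)}$, where $c_2\ge1$ depends only on $t$ and $\mathcal D$. Thus

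$$\|f\|_t\le c_3\,c_2^m\big\{\|f\|_{L^2(\mathcal D)}+(t/t')^m\big\}.$$

Choose $t'$ so that $c_2\le(t'/t)^\eta$. Then take the least $m\ge0$ with $(t/t')^m\le\|f\|_{L^2(\mathcal D)}$. ∎

Fix $\eta\in(0,1/4)$ and put $r_n=n^{-1/4+\eta}$. By (2), $Z^\tau=\tau\,\mathrm{diag}(d)Z$ for a positive vector $d$. We may rescale $\tau$, $K$ and $F$, compensating in $G_v$ and $b_v$, without changing any $\tau G_v(F^\pi)$. We use these three rescalings to arrange $d_1=1$, $\alpha_1=1$ and $G_0'(0)=1$.

**Step 1: the kernel.** Since $Z$ is a basis of $\mathcal E$, we have $Kf=Z^\top M\int Zf\,dQ$ for a matrix $M$. Put $\Gamma_{lj}=\int Z_lZ_j\,dQ$ and $\Gamma'_{lj}=\int Z_l\Lambda_{j2}\,dQ$. From $KZ_j=\alpha_j\Lambda_{j2}$ and (7),

$$M=\Gamma^{-1}\Gamma'\,\mathrm{diag}(\alpha)\,\Gamma^{-1},\qquad \alpha_j=\frac{\Gamma'_{j1}}{\Gamma'_{1j}},\qquad d_j=\frac{\int Z^\tau_jZ_1\,dQ}{\int Z^\tau_1Z_j\,dQ}.$$

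Each integral is the mean of a pair count in the linked data. Substituting sample averages gives $\hat M$ and $\hat d$, with error $O_p(n^{-1/2})$.

**Step 2: the response functions.** Let $\hat g_v=\langle\hat\beta_v,\phi\rangle$ and $g_v=\langle\beta_v,\phi\rangle$. Consider the entire function

$$(s,z)\mapsto(\hat g_v-g_v)\big(z,\ s\,\mathrm{diag}(d)z\big).$$

By (10) it is $O_p(1)$ on every polydisc. By (10) and the support condition, its $L^2$ norm on a box is $O_p(n^{-1/4})$. Lemma 3 shows that it is $O_p(r_n)$ on every polydisc.

Replacing $d$ by $\hat d$ adds an error $O_p(n^{-1/2})$. Hence $\hat h_v(z)=\hat g_v(z,\mathrm{diag}(\hat d)z)$ estimates $G_v(\xi^\top z)$ with error $O_p(r_n)$ on every polydisc. Define

$$\hat\xi=\nabla\hat h_0(0),\qquad \hat G_v(s)=\hat h_v\big(s\hat\xi/\|\hat\xi\|^2\big).$$

By Cauchy's estimate, $\hat\xi$ has error $O_p(r_n)$. So do $\hat G_v(s)$ and $\hat G_v(s)/s$ on bounded sets, the latter because $\hat G_v(0)=0$.

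**Step 3: population averages.** Let $W(X,V)$ be a fixed bounded weight. For a power series $f=\sum_{m\ge1}\langle f_m,\lambda^{\otimes m}\rangle$, estimate $\int Wf\,dQ$ by

$$\hat Q[Wf]=\sum_{m\ge1}\big\langle f_m,\mathbb P_n[WN^{(m)}]\big\rangle .$$

Fix $t$, and consider all $f$ with $\|f_m\|\le t^m(m!)^{-3/4}$. By (9), the expected supremum of the error over this class is at most

$$\|W\|_\infty\,n^{-1/2}\sum_m t^mc_L^{m/2}(m!)^{-1/4}=O(n^{-1/2}).$$

We apply this, for $\vartheta$ in a bounded set, to the functions

$$Z\,\hat G_v(\vartheta^\top Z)\qquad\text{and}\qquad \big\{\vartheta^\top\mathrm{diag}(\hat d)^{-1}Z^\tau\big\}\,\frac{\hat G_v(\vartheta^\top Z)}{\vartheta^\top Z}. \tag{11}$$

Because $\|\hat\beta_v\|=O_p(1)$, they belong to the class with probability arbitrarily close to one when $t$ and $n$ are large. Together with Step 2, this gives estimates of $\int WZ\,G_v(\vartheta^\top Z)\,dQ$ and $\int W\tau\,G_v(\vartheta^\top Z)\,dQ$ with error $O_p(r_n)$, uniformly over bounded $\vartheta$.

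**Step 4: infectiousness.** Equation (1) for $\pi^*$ reads

$$\xi=\sum_{v}b_v\,M\int1(V=v)\,Z\,G_v(\xi^\top Z)\,dQ .$$

The two vectors multiplying $b_0$ and $b_1$ are the coordinates of $e_0$ and $e_1$. They are linearly independent because $\sigma$ is not constant. Least squares with the estimates above gives $\hat b$, with error $O_p(r_n)$.

**Step 5: the counterfactual epidemic.** Identify $\vartheta$ with the function $\vartheta^\top Z$, and write $F^\pi=(\xi^\pi)^\top Z$. Define

$$\hat{\mathcal T}_\pi\vartheta=\hat M\Big\{\hat b_1\hat Q\big[\pi Z\hat G_1(\vartheta^\top Z)\big]+\hat b_0\hat Q\big[(1-\pi)Z\hat G_0(\vartheta^\top Z)\big]\Big\}.$$

This differs from $\mathcal T_\pi$ by $O_p(r_n)$, uniformly on bounded sets. Let $\hat\xi^\pi$ be its $n$th iterate, started at $\hat\xi$.

By Lemma 1(c), $F$ and $F^\pi$ are bounded away from zero and infinity. Take a closed $\mathrm d$-ball around $\xi^\pi$ that contains $\xi$ in its interior. Functions in this ball take values in a fixed compact subinterval of $(0,\infty)$. Since $\mathcal E$ has finite dimension, $\mathrm d$ is equivalent to Euclidean distance on any such ball. By Lemma 1(b), uniformly over the ball,

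$$\mathrm d(\hat{\mathcal T}_\pi\vartheta,\xi^\pi)\le\varrho\,\mathrm d(\vartheta,\xi^\pi)+O_p(r_n).$$

With probability tending to one, the iterates start in the ball and remain there. Hence $\hat\xi^\pi-\xi^\pi=O_p(\varrho^n+r_n)=O_p(r_n)$.

**Step 6: the effects.** Apply $\hat Q$ to the second function in (11) at $\vartheta=\hat\xi^\pi$, with weights $1$, $\pi$ and $1-\pi$. The corresponding population integrals are locally Lipschitz in $\vartheta$. We therefore obtain $\mu_v(\pi)/\Pr[S=1]$ and $\mu(\pi)/\Pr[S=1]$ with error $O_p(r_n)$. The same holds for the program $\pi=0$, for which $\mu(0)>0$. Taking ratios cancels $\Pr[S=1]$ and gives the three herd effects with error $O_p(r_n)$. ∎
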